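# The Size of Propagation Networks for MUSE Arc and Path Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Helzerman and Harper (1996) enforce arc and path consistency on a MUSE CSP with $n$ nodes and $l$ labels per node using support structures of size $O(n^2l^2+n^3l)$ and $O(n^3l^3+n^4l^2)$. The second term in each bound is the cost of segmentation. This paper shows that it cannot be removed from any propagation network, that is, from any set of Horn rules which is sound and prunes at least as much after every set of label deletions. The network may be tailored to a single instance with unlimited preprocessing. For $l\ge4$, both bounds are worst-case optimal among such networks up to factors polylogarithmic in $nl$. When $l=n^{\Theta(1)}$, the optimal size for arc consistency is exactly $\Theta((n^2l^2+n^3l)/\log n)$. When $n^{\Omega(1)}\le l\le n/\log n$, the optimal size for path consistency is exactly $\Theta(n^4l^2/\log n)$. We also determine the dependence on the number of DAG edges. The same bounds hold for translations into CNF under unit propagation and into an ordinary CSP under arc consistency. They are unconditional, but they concern size, not the running time of arbitrary algorithms. The main tool is a direct sum theorem for monotone computations that share their inputs.

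## 1. Introduction

A MUSE CSP stores many constraint satisfaction problems as the paths of one directed acyclic graph (DAG). Sharing variables saves work, but every label must then keep track of the paths that still support it. This paper asks how much of that bookkeeping different labels can share. We begin by recalling the consistency conditions, and then define the model and state the answer.

### 1.1 MUSE CSP and Its Consistency Conditions

We use the DAG form of the definition of Helzerman and Harper (1996), with the unary constraints already applied.

**Definition 1** (MUSE CSP) *An instance $P$ has a DAG of nodes with two additional vertices,* start *and* end. *A* segment *is the set of nodes on a path from* start *to* end, *and every node belongs to a segment. Each node $i$ has a domain $L_i$ of* labels; *we regard the domains as disjoint. A symmetric relation specifies which labels of distinct nodes in a common segment are* compatible. *A* solution *consists of pairwise compatible labels, one for each node of some segment.*

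We write $P-D$ for the instance with the labels in $D$ deleted. Such deletions come from search or from further unary constraints. A *target of order 1* is a single label, and a *target of order 2* is a compatible pair of labels.

**Definition 2** (MUSE Arc and Path Consistency) *Begin with the targets of order $r$ in $P-D$, and remove unsupported targets until there are none.*

- *For arc consistency ($r=1$), a label $x$ is* supported *if some segment through its node has, at every other node, a remaining label compatible with $x$.*
- *For path consistency ($r=2$), a pair $\{x,y\}$ is* supported *if some segment through both nodes has, at every other node, a label $z$ such that $\{x,z\}$ and $\{y,z\}$ remain.*

*The set $\mathrm{Rem}_r(D)$ consists of the targets of $P$ that contain a label of $D$ or are removed by this process.*

The order of removal does not matter. A target contained in a solution of $P-D$ is never removed, because the parts of a solution support one another.

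The algorithms MUSE AC-1 and MUSE PC-1 of Helzerman and Harper use $O(n^2l^2+n^3l)$ and $O(n^3l^3+n^4l^2)$ time and space. Their ordinary counterparts, AC-4 (Mohr & Henderson, 1986) and PC-4 (Han & Lee, 1988), need only the first terms. The second terms arise because each target receives its own copy of the edges of the DAG.

### 1.2 Propagation Networks

A counter or support set in these algorithms waits until all items on a fixed list have been discarded, and then discards another item. It therefore acts as a Horn rule. We allow arbitrary rules of this kind.

**Definition 3** (Propagation Network) *A* network *is a finite set of rules $g_1\wedge\dots\wedge g_u\to g$ over Boolean atoms, with $u\ge0$. Its* size *is the total number of occurrences of atoms. Each label $x$ has its own input atom $\mathrm{in}(x)$, which is the head of no rule. The closure $\mathrm{cl}(D)$ is the least set of atoms that contains $\mathrm{in}(x)$ for all $x\in D$ and is closed under the rules.*

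*The network* enforces order $r$ consistency on $P$ *if each target $t$ of order $r$ has an atom $\mathrm{out}(t)$ such that, for every $D$:*

1. *if $t\in\mathrm{Rem}_r(D)$, then $\mathrm{out}(t)\in\mathrm{cl}(D)$;*
2. *if $t$ is contained in a solution of $P-D$, then $\mathrm{out}(t)\notin\mathrm{cl}(D)$.*

The network may contain cycles and auxiliary atoms, and it may prune more than Definition 2 requires. It is built with full knowledge of the DAG and the constraints. Only $D$ is unknown.

Let $S_r(n,l,e)$ be the worst-case size of the smallest such network, over instances with at most $n$ nodes, at most $l$ labels per node, and at most $e$ edges between nodes. Logarithms are to base 2. For integers $n\le e\le n^2/2$, put

$$\varphi=\frac{e\log(n^2/e)}{\log n},\qquad \tau=\frac{\log(nl)}{\log l}.$$

Concavity of $e\log(n^2/e)$ gives $\varphi\ge n$ for $n\ge4$. Also $\tau\le1+\log n$, and $\tau$ is bounded when $l\ge n^\varepsilon$ for a fixed $\varepsilon>0$.

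**Theorem 1** *Let $n$ be sufficiently large and $n\le e\le n^2/2$. The following bounds hold with absolute constants. For $l\ge2$,*

$$\Omega\!\left(\frac{n^2l^2}{\log(nl)}+\frac{nl\,\varphi}{\tau^4}\right)\le S_1(n,l,e)\le O\!\left(\frac{n^2l^2}{\log(nl)}+nl\,\varphi\right).$$

*For $l\ge4$,*

$$\Omega\!\left(\frac{n^3l^3}{\log^5(nl)}+\frac{n^2l^2\varphi}{\tau^5}\right)\le S_2(n,l,e)\le O\!\left(n^3l^3+n^2l^2\varphi\right).$$

Taking $e=\lfloor n^2/2\rfloor$ places no restriction on the DAG and gives $\varphi=\Theta(n^2/\log n)$. Table 1 lists some consequences. If $e\le n^{2-\varepsilon}$ and $l\ge n^\varepsilon$, then $\varphi=\Theta(e)$ and $\tau=O(1)$. In that case one copy of the DAG per target is necessary up to a constant factor.

| Consistency | Domain size | Helzerman & Harper | Smallest network |
|---|---|---|---|
| Arc | $n^\varepsilon\le l\le n^{1/\varepsilon}$ | $O(n^2l^2+n^3l)$ | $\Theta((n^2l^2+n^3l)/\log n)$ |
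| Arc | $l=2$ | $O(n^3)$ | $\Omega(n^3/\log^5n)$, $O(n^3/\log n)$ |
| Path | $n^\varepsilon\le l\le n/\log n$ | $O(n^4l^2)$ | $\Theta(n^4l^2/\log n)$ |
| Path | $l=n$ | $O(n^6)$ | $\Omega(n^6/\log n)$, $O(n^6)$ |

Table 1: Worst-case sizes for unrestricted DAGs and fixed $\varepsilon>0$.

Ordinary arc consistency has Horn encodings of size linear in the constraint matrices (Kasif, 1990; Gent, 2002). Theorem 1 shows that MUSE arc consistency does not. For $l=2$, an instance described by $O(n^2)$ bits, with $O(n)$ inputs and outputs, can require a nearly cubic network. Counting instances alone cannot give such a bound.

We know of no earlier lower bound on the cost of segmentation. Berkholz and Verbitsky (2013) bound the length of derivations for ordinary arc consistency. Bessiere, Katsirelos, Narodytska, and Walsh (2009) relate CNF decompositions of propagators to monotone circuits and obtain superpolynomial bounds. Their conversion loses a polynomial factor, so we work directly with cyclic rules. The nearly cubic monotone bounds for triangle detection (Razborov, 1985; Alon & Boppana, 1987) concern circuits that read the graph as input, whereas our graph is known in advance.

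The closest result to our main tool is that of Galbiati and Fischer (1981): monotone complexity is additive for functions on disjoint sets of variables. We borrow their idea of assigning gates to the functions that need them. Our functions share their variables heavily, so we combine that idea with Razborov's replacement of gates by simple approximations and with Shannon's counting argument. The upper bounds apply known compression methods (Lupanov, 1956; Feder & Motwani, 1995) to the support structures of Helzerman and Harper.

## 2. Propagation Networks and Ordinary Constraint Solvers

Helzerman and Harper observe that, for lexically ambiguous sentences, MUSE arc consistency can be simulated by arc consistency on an augmented ordinary CSP. Theorem 1 determines the cost of such a simulation in general.

Let $X$ be a CNF formula, or an ordinary CSP whose constraints are tables of allowed tuples. Any arity and any auxiliary variables are permitted. Its size $|X|$ is the number of literal occurrences, or the number of values plus table entries. Associate a literal or a value of $X$ with every label and every target of $P$. Given $D$, falsify or delete those associated with $D$, and run unit propagation or generalized arc consistency. Count a target as removed if its literal or value is eliminated, or if propagation fails. Call $X$ a *translation* of $P$ if conditions 1 and 2 of Definition 3 hold for this notion of removal.

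**Proposition 1** *A translation $X$ yields a network of size $O(|X|+(nl)^r)$. A network of size $S$ yields translations of both kinds of size $O(S+(nl)^r)$.*

**Proof:** For a CSP, use an atom for the loss of each value and each tuple. A tuple is lost when one of its values is. A value is lost when all its tuples in some table are. An atom *fail* follows from the loss of a whole domain.

For a formula, use an atom for the falsity of each literal, and for the falsity of each prefix and suffix of a clause. If the prefix before a literal and the suffix after it are false, then its negation is false. Two complementary false literals imply *fail*. This takes $O(1)$ rules per literal occurrence.

In both cases, connect the input and output atoms to the associated atoms, and let *fail* imply every output.

Conversely, a network is a Horn formula on which unit propagation computes $\mathrm{cl}(D)$. After long rules are split, its clauses can be written as Boolean tables of arity at most three. □

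The lower bounds in Theorem 1 exceed $(nl)^r$ by a factor tending to infinity. Hence the theorem also holds for both kinds of translation.

## 3. Networks for MUSE Arc and Path Consistency

In this section we prove the upper bounds of Theorem 1.

### 3.1 The Rules

For each target $t$ and each label $x$ in $t$, include the rule $\mathrm{in}(x)\to\mathrm{out}(t)$. For each node $j$ other than the nodes of $t$, an atom $\mathrm{block}(t,j)$ records that $j$ cannot support $t$.

- If $t=x$, it follows from the conjunction of $\mathrm{out}(z)$ over all $z\in L_j$ compatible with $x$.
- If $t=\{x,y\}$, it follows from the conjunction of atoms $\mathrm{lost}(t,z)$ over all $z\in L_j$ compatible with both $x$ and $y$. Each of $\mathrm{out}(\{x,z\})$ and $\mathrm{out}(\{y,z\})$ implies $\mathrm{lost}(t,z)$.

List start, the nodes of $t$ in path order, and end. Call two consecutive entries $(u,w)$ a *leg*. Each leg of each target has its own atoms $\mathrm{cut}(v)$, one for each vertex $v$, with the rules

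$$\mathrm{block}(t,v)\to\mathrm{cut}(v),\qquad \bigwedge_{v'\text{ a predecessor of }v}\mathrm{cut}(v')\to\mathrm{cut}(v)\quad(v\ne u),\qquad \mathrm{cut}(w)\to\mathrm{out}(t).$$

The first rule is included only when its premise is defined.

### 3.2 The Size of the Networks

**Lemma 1** *Consider at most $n$ subsets of a set of $n$ atoms, of total cardinality at most $e$. There are rules of total size $O(\varphi)$ that derive a new atom for each subset exactly when all its members are derived.*

**Proof:** If $e\le n^{7/4}$, then $\varphi\ge e/4$, and one rule per subset suffices.

Otherwise, number the atoms from 1 to $n$ and list each subset in increasing order. Encode each element by its gap $\gamma$ from the previous element, or from 0, using a prefix code of length $2\lfloor\log\gamma\rfloor+1$. Add gaps equal to 1 until there are exactly $e$. The gaps then sum to at most $2n^2$, so by concavity the total code length is at most $e(1+2\log(2n^2/e))=O(\varphi\log n)$.

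Cut each list greedily into maximal runs that either have one element or have code length at most $\frac12\log n$. Two consecutive runs have combined length greater than $\frac12\log n$. There are therefore $O(n+\varphi)=O(\varphi)$ runs in all.

A run is determined by its first element and at most $\frac12\log n$ bits. Thus only $O(n^{3/2})$ distinct runs occur, each with $O(\log n)$ elements. Give each distinct run an atom and a rule, at total cost $O(n^{3/2}\log n)=O(\varphi)$. Derive the atom of each subset from the atoms of its runs. □

Apply Lemma 1 to the predecessor sets, treating start and end separately at cost $O(n)$. The rules of a leg then have size $O(\varphi)$, so all legs together have size $O((nl)^r\varphi)$.

For $r=2$, the remaining rules have size $O(n^3l^3)$.

For $r=1$, divide each domain into groups of at most $h=\lceil\frac12\log(nl)\rceil$ labels. For every subset of every group, derive an atom from the conjunction of its output atoms. This costs $O((nl)^{3/2}\log(nl))$. Each rule for $\mathrm{block}(x,j)$ now needs only $\lceil l/h\rceil$ premises. The total is $O(n^2l^2/\log(nl)+n^2l)$, and $n^2l\le nl\varphi$.

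### 3.3 The Correctness of the Networks

By induction in topological order, $\mathrm{cut}(v)$ is derived exactly when every path from $u$ to $v$ contains a blocked node. In a DAG, paths for the separate legs concatenate to a segment through the nodes of $t$. Hence some leg derives $\mathrm{out}(t)$ exactly when $t$ is unsupported by the targets whose outputs have not been derived. The closure is the least fixed point of these removals, so the derived outputs are precisely $\mathrm{Rem}_r(D)$. Both conditions of Definition 3 follow.

## 4. A Direct Sum Theorem with Shared Inputs

We next study a problem in which one bipartite graph must be tested in many overlapping ways. We show that an atom can do substantial work for only a few of these tests.

Fix disjoint sets $J$ and $K$ of $m\ge2$ *sites* each, and put $V=J\cup K$. Fix a finite alphabet $B$. The inputs of the network are the *site labels* $(v,b)\in V\times B$. A *word* $c\in B^V$ selects the label $(v,c_v)$ at each site $v$. For a word $c$ and a pair $(j,k)\in J\times K$, define

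$$D^-(c,j,k)=\{(v,c_v):v\ne j,k\},\qquad D^+(c,j,k)=(V\times B)\setminus\{(j,c_j),(k,c_k)\}.$$

Both deletion sets spare exactly two of the labels selected by $c$, and $D^-(c,j,k)\subseteq D^+(c,j,k)$.

**Definition 4** (Testing a Graph) *Let $C$ be a nonempty list of words and $G\subseteq J\times K$. A network* tests $G$ under $C$ *if each $c\in C$ has an atom $o_c$ such that, for all $(j,k)\in J\times K$:*

- *if $(j,k)\in G$, then $o_c\notin\mathrm{cl}(D^+(c,j,k))$;*
- *if $(j,k)\notin G$, then $o_c\in\mathrm{cl}(D^-(c,j,k))$.*

**Definition 5** (Scattered List) *A* demand *of length $\lambda$ is a sequence $T_1,\dots,T_\lambda$ of sets of one or two site labels, in which no site occurs twice. A word* meets *the demand if it selects a member of every $T_i$. A list is $(\lambda,s)$-scattered if no demand of length $\lambda$ is met by more than $s$ of its entries.*

**Theorem 2** *Let $C$ be $(\lambda,s)$-scattered. Let $\mathcal G$ be a family of subsets of $J\times K$ with $\log|\mathcal G|\ge64\lambda^2\log m$. For all but at most $|\mathcal G|^{1/2}$ members $G$ of $\mathcal G$, every network that tests $G$ under $C$ has size at least*

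$$\frac{|C|\,\log|\mathcal G|}{128\,\lambda^3s\,\log m}.$$

We first construct scattered lists and then prove the theorem.

### 4.1 Constructing Scattered Lists

**Lemma 2** *Let $q\ge2$, $M\ge1$, and $\lambda=\lfloor3\log_q(4m^2q^2M)\rfloor+1$.*

1. *There is a $(\lambda,\lambda)$-scattered list $C_0$ of $M$ words over an alphabet of size $q$.*
2. *The list $C_0^2$ of the $M^2$ words $v\mapsto(\alpha_v,\beta_v)$, for $\alpha,\beta\in C_0$, is $(\lambda,\lambda^2)$-scattered.*

**Proof:**

1. Choose all letters independently and uniformly. A word selects a member of a given $T_i$ with probability at most $1-(1-1/q)^2\le q^{-1/3}$. The sets in a demand involve different sites, so a word meets the demand with probability at most $q^{-\lambda/3}$. There are at most $(2mq)^{2\lambda}$ demands. The probability that some demand is met by $\lambda$ entries is at most
$$(2mq)^{2\lambda}M^\lambda q^{-\lambda^2/3}=\left(4m^2q^2M\,q^{-\lambda/3}\right)^\lambda<1.$$

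2. If $(\alpha,\beta)$ meets a demand, then $\alpha$ meets its projection on the first coordinate of the alphabet, and $\beta$ meets its projection on the second. Each has at most $\lambda$ possibilities. □

### 4.2 Easy and Hard Atoms

Fix a network and a $(\lambda,s)$-scattered list $C$. The *star* of a site is the set of all pairs in $J\times K$ that contain it. Call a subset of $J\times K$ *simple* if it is all of $J\times K$, or a union of at most $2\lambda^2$ stars and single pairs. The empty set is simple. The number of simple sets is at most

$$1+(m^2+2m+1)^{2\lambda^2}\le m^{7\lambda^2}.$$

For an atom $g$ and a word $c$, let

$$U_c(g)=\{(j,k):g\notin\mathrm{cl}(D^+(c,j,k))\},\qquad W_c(g)=\{(j,k):g\notin\mathrm{cl}(D^-(c,j,k))\}.$$

Closure is monotone, so $U_c(g)\subseteq W_c(g)$. We call $g$ *easy for $c$* if some simple set $H$ satisfies

$$U_c(g)\subseteq H\subseteq W_c(g),$$

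and *hard for $c$* otherwise.

Every input atom is easy. For $\mathrm{in}(v,c_v)$ take the star of $v$, and for any other input take $J\times K$. An atom that is never derived is also easy. Consequently, every hard atom is the head of a rule.

**Lemma 3** *Each atom is hard for at most $2\lambda s$ entries of $C$.*

**Proof:** Fix $g$ and let $U=\bigcup_{c\in C}U_c(g)$, viewed as a bipartite graph. For each $(j,k)\in U$, choose a word $d$ with $(j,k)\in U_d(g)$, and put

$$T(j,k)=\{(j,d_j),(k,d_k)\}.$$

A deletion set disjoint from $T(j,k)$ is contained in $D^+(d,j,k)$. Hence

$$D\cap T(j,k)=\emptyset\quad\Longrightarrow\quad g\notin\mathrm{cl}(D).\tag{1}$$

This implication no longer mentions $d$, and we can apply it to the deletion sets of other words. There are two cases.

1. *The graph $U$ has a matching of size $\lambda$.* The sets $T(j,k)$ of its pairs form a demand. Suppose that $c$ does not meet this demand, as is true of all but $s$ entries. Then one of these sets contains no label selected by $c$, and is disjoint from every $D^-(c,j',k')$. By (1), $W_c(g)=J\times K$, so $g$ is easy for $c$.

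2. *The graph $U$ has no such matching.* The sites of a maximal matching form a set $Z$ of fewer than $2\lambda$ sites that touches every pair of $U$. Call $v\in Z$ *heavy* if it belongs to at least $\lambda$ pairs of $U$. For each heavy $v$, choose $\lambda$ such pairs, and remove the label at $v$ from each of their sets $T(j,k)$. The remaining singletons form the *demand of $v$*.

   At most $2\lambda s$ entries meet the demand of some heavy site. Let $c$ be any other entry. Let $H$ consist of the stars of the heavy sites, together with the pairs of $U_c(g)$ that contain no heavy site. Each pair of the second kind contains a site of $Z$ that is not heavy. Thus each site of $Z$ accounts for at most $\lambda$ pieces of $H$, and $H$ is simple. Clearly $U_c(g)\subseteq H$.

   It remains to show that the star of a heavy site $v$ lies in $W_c(g)$. Let $(j',k')$ belong to this star. Since $c$ does not meet the demand of $v$, some set $T(j,k)$ consists of a label at $v$ and a label not selected by $c$. The set $D^-(c,j',k')$ contains no label at $v$, and it contains only labels selected by $c$. It is therefore disjoint from $T(j,k)$, and (1) gives $(j',k')\in W_c(g)$. Hence $H\subseteq W_c(g)$, and $g$ is easy for $c$. □

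### 4.3 Recovering the Graph from the Hard Atoms

**Proof of Theorem 2:** Suppose that a network of size $S$ tests $G$ under $C$. Split long rules using new atoms, so that there are at most $S$ rules, each with at most two premises. We apply Section 4.2 to this new network. By Lemma 3 and averaging, some $c\in C$ has only

$$\rho\le 2\lambda sS/|C|\tag{2}$$

rules whose heads are hard for $c$. Fix this word. For each easy atom $g$, fix a simple set $H(g)$ between $U_c(g)$ and $W_c(g)$.

1. *These data determine $G$.* Given $(j,k)$, let $Y$ be the least set of atoms that contains every easy $g$ with $(j,k)\notin H(g)$ and is closed under the $\rho$ rules with hard heads. We claim that
$$\mathrm{cl}(D^-(c,j,k))\subseteq Y\subseteq\mathrm{cl}(D^+(c,j,k)).\tag{3}$$

   For the right inclusion, an easy atom with $(j,k)\notin H(g)$ has $(j,k)\notin U_c(g)$. It therefore belongs to $\mathrm{cl}(D^+(c,j,k))$, which is closed under all rules.

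   For the left inclusion, use induction on a derivation from $D^-(c,j,k)$. If a derived atom $g$ is easy, then $(j,k)\notin W_c(g)$. Hence $(j,k)\notin H(g)$ and $g\in Y$. This covers the input atoms. If $g$ is hard, it was derived by one of the $\rho$ rules. The premises of that rule are in $Y$ by induction, so $g\in Y$.

   By (3) and Definition 4, $(j,k)\in G$ if and only if $o_c\notin Y$.

2. *These data have a short description.* There are at most $\rho$ hard atoms, and we name them by numbers. We name an easy atom $g$ by the set $H(g)$. A missing premise is named by the empty set, which part 1 treats as always derived. Three names for each of the $\rho$ rules, and one for $o_c$, suffice to decide whether $o_c\in Y$ for every $(j,k)$. These $3\rho+1$ names thus determine $G$, without reference to $c$ or to the rest of the network.

3. *Few graphs have a short description.* Put
$$\rho_0=\left\lfloor\frac{\log|\mathcal G|}{64\lambda^2\log m}\right\rfloor,$$
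so that $1\le\rho_0\le m^2$. A description with at most $\rho_0$ rules can be padded to exactly $\rho_0$ rules with copies of $1\wedge1\to1$. Each name has at most $m^2+m^{7\lambda^2}\le m^{8\lambda^2}$ possibilities. The number of graphs so described is at most
$$m^{8\lambda^2(3\rho_0+1)}\le m^{32\lambda^2\rho_0}\le|\mathcal G|^{1/2}.$$

For every other $G\in\mathcal G$ we have $\rho\ge\rho_0+1>\log|\mathcal G|/(64\lambda^2\log m)$. Together with (2), this proves the theorem. □

## 5. MUSE CSPs That Require Large Networks

We now prove the lower bounds of Theorem 1, with one construction for each term. The larger of two terms is at least half their sum, so this suffices. Throughout, $r\in\{1,2\}$ and $l\ge2^r$.

Both constructions use layers of alternative nodes. Two layers are *joined by a hub* if a new node with one label has an edge from every node of the first layer and an edge to every node of the second. The first layer follows start and the last precedes end. Labels at distinct nodes of a common segment are compatible unless we say otherwise. Only site labels are ever deleted, so the input atoms of other labels are ordinary atoms that are never derived.

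### 5.1 Placing the Graph in the DAG

Let $m=\lfloor n/10\rfloor$ and $q=\lfloor l^{1/r}\rfloor$. Lemma 2 gives a list $C_0$ of $ml$ words over $\{1,\dots,q\}$. Since $q\ge l^{1/4}$, its parameter is $\lambda=O(\tau)$. The list $C=C_0^r$ has $(ml)^r$ entries over $B=\{1,\dots,q\}^r$ and is $(\lambda,\lambda^r)$-scattered.

Let $\mathcal G$ consist of the graphs formed by a fixed perfect matching between $J$ and $K$ and $e'=\lfloor e/200\rfloor$ further pairs. For large $n$ we have $m^2-m\ge n^2/200$, and hence

$$\log|\mathcal G|=\log\binom{m^2-m}{e'}\ge e'\log(n^2/e)=\Omega(\varphi\log n).$$

Because $\varphi\ge n$ and $\lambda=O(\log n)$, the hypothesis of Theorem 2 holds.

For $G\in\mathcal G$, build the following instance.

- The layers are $A_1,\dots,A_r,J,K$, with $m$ nodes each. Consecutive layers are joined by hubs, except that the edges from $J$ to $K$ are the pairs of $G$. The matching ensures that every node belongs to a segment.
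- Each node of $A_p$ has $l$ labels. The $ml$ labels of this layer are identified with the entries of $C_0$.
- Each site $v$ is a node, with the labels $(v,b)$ for $b\in B$.
- A label $\alpha$ in $A_p$ is compatible with $(v,b)$ exactly when $b_p=\alpha_v$.

There are at most $4m+2\le n$ nodes, at most $l$ labels per node, and at most $5m+e'\le e$ edges.

An entry $c\in C$ specifies one label in each of $A_1,\dots,A_r$, and so specifies a target $t_c$ of order $r$. At a site $v$, the only label compatible with all members of $t_c$ is $(v,c_v)$.

Any network that enforces order $r$ consistency tests $G$ under $C$, with $o_c=\mathrm{out}(t_c)$:

1. Suppose $(j,k)\in G$. Then $t_c$, the hub labels, $(j,c_j)$, and $(k,c_k)$ form a solution that avoids $D^+(c,j,k)$. By condition 2 of Definition 3, $o_c$ is not derived from this set.

2. Suppose $(j,k)\notin G$. Then every segment contains a site $v$ other than $j$ and $k$. Its label $(v,c_v)$ belongs to $D^-(c,j,k)$, so $t_c$ is unsupported after these deletions. By condition 1, $o_c$ is derived.

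By Theorem 2, for almost every $G\in\mathcal G$ the size of the network is

$$\Omega\!\left(\frac{(ml)^r\,\varphi\log n}{\lambda^{3+r}\log m}\right)=\Omega\!\left(\frac{(nl)^r\varphi}{\tau^{3+r}}\right).$$

This is the second term in each lower bound.

### 5.2 Placing the Graph in the Constraints

Now let $n'=\lfloor n/10\rfloor$, $m=n'\lfloor l/r\rfloor$, and $B=\{1,\dots,r\}$. Let $\mathcal G$ contain all subsets of $J\times K$, so that $\log|\mathcal G|=m^2$.

For $r=1$, let $C$ consist of the only word; this list is $(1,1)$-scattered. For $r=2$, Lemma 2 gives a $(\lambda,\lambda)$-scattered list $C$ of $n'l$ words with $\lambda=O(\log(nl))$. In both cases Theorem 2 applies for large $n$.

For $G\in\mathcal G$, build the following instance.

- Two layers of $n'$ nodes are joined by a hub. The first holds the site labels of $J$, and the second holds those of $K$. Each node holds all the labels of $\lfloor l/r\rfloor$ sites.
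- Labels $(j,b)$ and $(k,b')$ are compatible exactly when $(j,k)\in G$.
- If $r=2$, a further layer of $n'$ nodes comes first, joined to the next by a hub. Its $n'l$ labels are the entries of $C$. Such a label $c$ is compatible with $(v,b)$ exactly when $b=c_v$.

There are at most $3n'+2\le n$ nodes, at most $l$ labels per node, and at most $4n'\le e$ edges.

Let $t_{c,j}$ be the target $(j,c_j)$ if $r=1$, and the target $\{c,(j,c_j)\}$ if $r=2$. Given a network of size $S$ that enforces order $r$ consistency, add for every $c\in C$ a new atom $o_c$ and the rule

$$\bigwedge_{j\in J}\mathrm{out}(t_{c,j})\to o_c.$$

The enlarged network tests $G$ under $C$:

1. Suppose $(j,k)\in G$. Then $t_{c,j}$, the hub labels, and $(k,c_k)$ form a solution that avoids $D^+(c,j,k)$. Thus neither $\mathrm{out}(t_{c,j})$ nor $o_c$ is derived from this set.

2. Suppose $(j,k)\notin G$, and delete $D^-(c,j,k)$. Every $t_{c,j'}$ with $j'\ne j$ contains a deleted label. A label in the last layer that is compatible with all members of $t_{c,j}$ has the form $(k',c_{k'})$ with $(j,k')\in G$. Then $k'\ne k$, so this label has been deleted. Hence $t_{c,j}$ is unsupported, and $o_c$ is derived.

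Theorem 2 now gives, for some $G$,

$$S+|C|(m+1)\ge\frac{|C|\,m^2}{128\lambda^4\log m},$$

where $\lambda=1$ if $r=1$. Since $m=\Theta(nl)$, we obtain $S=\Omega(n^2l^2/\log(nl))$ for $r=1$ and $S=\Omega(n^3l^3/\log^5(nl))$ for $r=2$. This completes the proof of Theorem 1. □

## 6. Conclusion

The support structures of MUSE AC-1 and MUSE PC-1 are nearly as small as any propagation network can be in the worst case. For polynomial domain sizes, the arc consistency bound can be improved by one logarithmic factor and no more. The obstruction appears with segments of only four nodes, and it persists when the problem is translated for a SAT solver or an ordinary CSP solver.

Special DAGs can be cheaper. Suppose that, in a word graph, one word precedes another exactly when the first ends at the time the second begins. The distinct predecessor sets are then disjoint, so each leg in Section 3 needs only $O(n)$ rules of total size $O(n)$. The cost of segmentation for arc consistency falls to $O(n^2l)$.

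Our bounds limit the space and initialization time of algorithms that build their rules explicitly. They do not limit the time of lazy algorithms in the style of AC-6 (Bessière, 1994), or of algebraic ones. Indeed, for $r=1$ and $l=2$ in Section 5.1, one Boolean matrix product finds the labels of $A_1$ that are currently supported.

Three questions remain open. Our hard instances are obtained by counting, and we do not have explicit ones. We have not determined the exact logarithmic factors for small domains, or for path consistency when $l>n/\log n$. Finally, we do not know whether a network that only has to detect failure, without identifying the removed labels, can be polynomially smaller in the worst case.
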